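\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\numberwithin{equation}{section}

\title{A convergent $1/n$-expansion for Wigner matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We extend the convergent expansion of mean linear statistics from the Gaussian ensembles to real, complex and quaternion Wigner matrices whose entries have all moments. The expansion is a power series in $n^{-1/2}$, and in $1/n$ for symmetrically distributed entries. It holds, for large $n$, for every entire test function of growth at most order two and finite type if and only if the entries are sub-Gaussian. For real ($\beta=1$) and complex ($\beta=2$) matrices with Lee--Yang entries and bounded diagonal, such as random sign matrices, it holds for $n>4\sigma/\beta$, where $\sigma$ is the type, and the constant $4/\beta$ is optimal.
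\end{abstract}

\maketitle

\section{Main results}

Convergent large-$n$ expansions were found by O.~Kopelevitch \cite{K} for GUE and by Y.~Naprienko \cite{Na} for GOE and GSE. Our goal is to remove the assumption that the entries are Gaussian.

Let $W_n$ be a Wigner matrix over $\mathbb F=\mathbb R,\mathbb C$ or $\mathbb H$ (so $\beta=1,2$ or $4$), with off-diagonal entries distributed as $\xi$ and diagonal entries distributed as $\eta$. All moments are assumed finite; see Definition~\ref{def:W}. We study the expansion
\begin{equation}\label{main}
\frac1n\,\E\Tr g\bigl(W_n/\sqrt n\bigr)=\sum_{\ell=0}^\infty\frac{\alpha_\ell(g)}{n^{\ell/2}}.
\end{equation}
For polynomials $g$ the sum is finite. This defines linear functionals $\alpha_\ell$ that do not depend on $n$, and they extend continuously to all entire functions. If $g$ is even, or if $\xi$ and $\eta$ are symmetric, only integer powers of $1/n$ occur. We say that \eqref{main} \emph{holds} at $n$ if the expectation exists, the series converges absolutely, and the two are equal.

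For even $k\ge2$ put
\[
b_{k-1}=b_k=\|\eta\|_k+\max_{p=2,\dots,k}\sqrt{k/p}\,\|\xi\|_p,
\]
where $\|\cdot\|_p$ is the $L^p$ norm. For an entire function $g(x)=\sum a_kx^k$ put $g_\lambda(x)=g(\lambda x)$ and
\[
\tau_g=\limsup_{k\to\infty}|a_k|^{1/k}b_k,\qquad
\sigma_g=\limsup_{r\to\infty}r^{-2}\log^+\max_{|z|=r}|g(z)|.
\]
Thus $\sigma_g<\infty$ means that $g$ has order less than two, or order two and finite type.

\begin{theorem}\label{thm:general}
There are absolute constants $c,C>0$ such that the following is true for every Wigner matrix and every entire function $g$.
\begin{enumerate}
\item[(i)] The expansion \eqref{main} holds for all $n>C\tau_g^2$.
\item[(ii)] If $g$ is even and $\tau_g<\infty$, then for almost every real $\lambda$ the series for $g_\lambda$ diverges for all $n<c\,\tau_{g_\lambda}^2$.
\item[(iii)] If $g$ is even and $\tau_g=\infty$, then for some choice of signs the series for $\sum\pm a_kx^k$ diverges for all $n$.
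\end{enumerate}
\end{theorem}

For example, if $\eta$ is bounded and $\|\xi\|_p\asymp p^{1/\rho}$ with $0<\rho\le2$, the critical growth of $g$ is order $\rho$ and finite type. For the test functions of \cite{K,Na} we get a necessary and sufficient condition on the entries.

\begin{theorem}\label{thm:subg}
Let $K=\sup_{p\ge2}p^{-1/2}(\|\xi\|_p+\|\eta\|_p)$. If $K<\infty$, that is, if the entries are sub-Gaussian, then \eqref{main} holds for every entire $g$ and all $n>C'K^2\sigma_g$, where $C'$ is an absolute constant. In particular, it then holds for all $n\ge1$ when $g$ has order less than two. If $K=\infty$, there is an entire $g$ with $\sigma_g=0$ whose series diverges for all $n$.
\end{theorem}

For a class of laws we find the exact constant. Let $\beta\in\{1,2\}$. We call $\xi$ \emph{invariant} if its law is preserved by multiplication by scalars of $\mathbb F$ of modulus one. We call it a \emph{Lee--Yang variable} if it is invariant and sub-Gaussian and the function $s\mapsto\E e^{is\re\xi}$ has only real zeros. Examples are Gaussian variables, random signs, uniform variables on a centered interval, circle or disc, and independent sums of such variables over the same field.

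\begin{theorem}\label{thm:LY}
Let $\beta\in\{1,2\}$ and let $\xi$ be a Lee--Yang variable. Let $\eta$ be the sum of a bounded variable and an independent centered Gaussian variable with variance in $[0,2/\beta]$. Then \eqref{main} holds for every entire $g$ and all
\[
n>4\sigma_g/\beta .
\]
If $g$ is even and $\sigma_g<\infty$, then for almost every real $\lambda$
\[
\limsup_{\ell\to\infty}|\alpha_\ell(g_\lambda)|^{2/\ell}=4\sigma_{g_\lambda}/\beta,
\]
so the series for $g_\lambda$ diverges for all $n<4\sigma_{g_\lambda}/\beta$.
\end{theorem}

For instance, take a symmetric matrix of random signs and $g(x)=e^{\sigma x^2}$. The expansion holds for $n>4\sigma$. For almost every $\sigma>0$ it diverges for $n<4\sigma$, although the left side of \eqref{main} is an average over finitely many matrices.

The same proof gives an explicit range of convergence when there are non-real zeros.

\begin{proposition}\label{prop:A}
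Let $\beta$ and $\eta$ be as in Theorem~\ref{thm:LY}. Let $\xi$ be invariant, and suppose that
\begin{equation}\label{product}
\E e^{s\re\xi}=\Phi\Bigl(\frac{s^2}{2\beta}\Bigr),\qquad
\Phi(u)=e^{t_0u}\prod_{j\ge1}(1+t_ju),\qquad \sum_{j\ge0}|t_j|\le A<\infty,
\end{equation}
with $t_j\in\mathbb C$. Then \eqref{main} holds for every entire $g$ and all $n>4A\sigma_g/\beta$.
\end{proposition}

Every bounded invariant variable satisfies \eqref{product} for some $A$, and Lee--Yang variables satisfy it with $A=1$ (see the Appendix). We do not determine the optimal constant for other laws or for quaternion matrices.

\section{Introduction and Preliminaries}

\begin{definition}\label{def:W}
Let $\xi\in\mathbb F$ and $\eta\in\mathbb R$ be random variables with all moments finite, $\E\xi=0$ and $\E|\xi|^2=1$. The \emph{Wigner matrix} $W_n$ is the self-adjoint $n\times n$ matrix whose entries $W_{ij}$, $i\le j$, are independent, with the law of $\xi$ for $i<j$ and the law of $\eta$ for $i=j$. We write $G_n$ when $\xi$ is an isotropic Gaussian vector of $\mathbb F$ and $\eta\sim N(0,2/\beta)$. This is GOE, GUE or GSE.
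\end{definition}

In all cases $\Tr g(\cdot)$ is the sum of $g$ over the $n$ real eigenvalues. Wigner's theorem identifies $\alpha_0$ with integration against the semicircle law.

For GUE, J.~Harer and D.~Zagier \cite{HZ} computed \eqref{main} for monomials, and U.~Haagerup and S.~Thorbj{\o}rnsen \cite{HT} described it as an asymptotic series for smooth $g$. O.~Kopelevitch \cite{K} proved convergence for $\sigma_g<\infty$ and large $n$, and asked about other ensembles. Y.~Naprienko \cite{Na} treated GOE and GSE by reduction to GUE. The terms of his series involve the solution of a differential equation that depends on $n$, and $n$ must be large even for functions of order less than two. Both convergence proofs rest on differential equations for the Gaussian densities.

More recently, C.-F.~Chen, J.~Garza-Vargas and R.~van Handel \cite{CGH} obtained quantitative asymptotic expansions for polynomials in Gaussian matrices, and B.~Collins and M.~Nagatsu \cite{CN} treated products of traces. For Wigner matrices, the $1/n$ correction was computed by A.~Khorunzhy, B.~Khoruzhenko and L.~Pastur \cite{KKP} and by N.~Enriquez and L.~M\'enard \cite{EM}. We know of no earlier convergence theorem for non-Gaussian Wigner matrices.

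As in the polynomial method of \cite{CGH}, we regard the moments as polynomials in the dimension. In Section~\ref{sec:growth} we estimate them at complex dimensions. Interpolation from integer dimensions does this up to a factor $C^k$ for the $k$th moment. Theorem~\ref{thm:LY} requires precision $e^{o(k)}$. To reach it, we replace all entries outside a small number of rows and columns by Gaussian ones, in the spirit of Lindeberg, and compare the result with a Gaussian matrix coefficient by coefficient. In Section~\ref{sec:conv} we deduce the theorems. Standard facts are collected in the Appendix.

We write $[n]=\{1,\dots,n\}$, $\|H\|$ for the operator norm, and $\gamma$ for a standard real Gaussian variable. For formal power series, $F\preceq F'$ means that each coefficient of $F'$ is at least the modulus of the corresponding coefficient of $F$.

A \emph{walk} is a cyclically read sequence $w=(i_1,\dots,i_k)$, and $w(H)=H_{i_1i_2}\cdots H_{i_ki_1}$. Let $d_i$ be the number of its visits to the vertex $i$. Let $m_e$ be the number of its steps along the unoriented edge $e$, which may be a loop. Increasing relabellings of the vertices preserve $\E\,w(W)$. Hence, for $k\ge1$,
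\begin{equation}\label{newton}
M_k(n):=\E\Tr W_n^k=\sum_{v=1}^k\binom nv S_{k,v},
\end{equation}
where $S_{k,v}$ is the sum of $\re\E\,w(W)$ over the walks with vertex set exactly $[v]$. A walk contributes only if each of its non-loop edges has $m_e\ge2$, which forces $v\le k/2+1$. So $M_k$ is a polynomial (with $M_0(z)=z$), and we put
\[
M_k(z)=\sum_{1\le j\le k/2+1}c_{k,j}z^j,\qquad \mu_k(R)=\max_{|z|\le R}|M_k(z)|.
\]
By Cauchy's inequality and the triangle inequality,
\begin{equation}\label{cauchy}
|c_{k,j}|\le\mu_k(R)R^{-j},\qquad \mu_k(1)\le(k+1)\max_j|c_{k,j}|.
\end{equation}
Collecting powers of $n$ in $\sum_ka_kn^{-1-k/2}M_k(n)$ gives
\begin{equation}\label{alpha}
\alpha_\ell(g)=\sum_{j\ge1}a_{\ell+2j-2}\,c_{\ell+2j-2,\,j}.
\end{equation}
By Lemma~\ref{lem:coef} below, this sum converges absolutely for every entire $g$ and is continuous in $g$.

\section{Growth of the moment polynomials}\label{sec:growth}

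\subsection{General case}
The form of $b_k$ is suggested by R.~Lata{\l}a's estimates for sums of independent variables \cite{La}. We prove what we need directly.

\begin{proposition}\label{prop:crude}
There are absolute constants $c_1,C_1>0$ such that $\mu_k(k)\le(C_1b_k)^k$ for all $k\ge1$, and $\mu_k(1)\ge(c_1b_k)^k$ for all large even $k$.
\end{proposition}

\begin{proof}
\emph{Upper bound.} Inverting \eqref{newton} gives $S_{k,v}=\sum_s(-1)^{v-s}\binom vsM_k(s)$. For $s\le k$ the matrix $W_s$ is a corner of $W_k$, so $|S_{k,v}|\le2^kk\,\E\|W_k\|^k$. Also
\begin{equation}\label{binom}
\Bigl|\binom zv\Bigr|\le2^{|z|+v}\qquad(z\in\mathbb C).
\end{equation}
Therefore $\mu_k(k)\le k^28^k\,\E\|W_k\|^k$. It remains to bound $(\E\|W_k\|^k)^{1/k}$ by a constant times $b_k$. This quantity increases with $k$, so we may take $k$ even. By the net inequality \eqref{net} with $\varepsilon=1/4$, it suffices to show that $\|u^*W_ku\|_k\le7b_k$ for unit vectors $u$. Write
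\[
u^*W_ku=\sum_i|u_i|^2W_{ii}+\sum_{i<j}Z_{ij},\qquad Z_{ij}=2\re(\bar u_iW_{ij}u_j).
\]
The first sum has $L^k$ norm at most $\|\eta\|_k$. Put $B=\max_{2\le p\le k}\|\xi\|_p/\sqrt p$. For even $p\le k$ we have $\E\gamma^p\ge(p/2)!\ge(p/2e)^{p/2}$, hence
\[
\E Z_{ij}^p\le\bigl(2\sqrt{2e}\,B|u_i||u_j|\bigr)^p\,\E\gamma^p .
\]
Insert random signs by \eqref{symm} and expand the $k$th power. Only even moments occur, so comparison with a sum of independent Gaussians gives $\|\sum Z_{ij}\|_k\le4\sqrt e\,B\|\gamma\|_k\le7B\sqrt k$.

\emph{Lower bound.} Let $k$ be even and $n_0=2\lceil\sqrt k\rceil$. Then $M_k(n_0)\ge\E\|W_{n_0}\|^k\ge\|\eta\|_k^k$. Fix $2\le p\le k$ and put $m=\lfloor\sqrt{k/p}\rfloor$, $q=m^2$. Testing against two flat unit vectors gives
\[
\|W_{n_0}\|\ge\frac1m\Bigl|\sum_{i\le m<j\le2m}W_{ij}\Bigr| .
\]
Choose a real coordinate $\zeta$ of $\xi$ with $\|\zeta\|_p\ge\|\xi\|_p/4$, and let $\zeta_1,\dots,\zeta_q$ be independent copies of it. Random signs $\epsilon_i$ agree with the signs of the $\zeta_i$ with probability at least $2^{-q}\ge2^{-k}$. Using this, \eqref{symm}, the arithmetic-geometric mean inequality and $pq\le k$, we get
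\[
\Bigl\|\sum\zeta_i\Bigr\|_k\ge\frac12\Bigl\|\sum\epsilon_i\zeta_i\Bigr\|_k\ge\frac14\Bigl\|\sum|\zeta_i|\Bigr\|_k
\ge\frac q4\Bigl\|\prod|\zeta_i|^{1/q}\Bigr\|_{pq}=\frac q4\|\zeta\|_p .
\]
So $M_k(n_0)^{1/k}\ge\frac1{32}\sqrt{k/p}\,\|\xi\|_p$, and thus $M_k(n_0)\ge(b_k/64)^k$. For large $k$ we have $n_0\le k^{2/3}$, and the three circles theorem \eqref{circles} yields
\[
(b_k/64)^k\le\mu_k(k^{2/3})\le\mu_k(1)^{1/3}(C_1b_k)^{2k/3}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:coef}
For each $\ell$ there is a constant $C_\ell$, depending on the entry laws, such that $|c_{k,j}|\le C_\ell^k$ whenever $k=\ell+2j-2$.
\end{lemma}

\begin{proof}
Only walks with at least $j$ vertices contribute to $c_{k,j}$. They have at least $j-1$ non-loop edges, each used at least twice, so every $m_e$ is at most $\ell+2$. Hence $c_{k,j}$ depends only on the moments of order at most $\ell+2$ of $\eta$ and of the coordinates of $\xi$. By Carath\'eodory's theorem there are finitely supported laws with the same moments up to this order. For these laws $b_k=O(\sqrt k)$, so for $k\ge1$
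\[
|c_{k,j}|\le\mu_k(k)k^{-j}\le O(1)^k\,k^{\ell/2-1}.\qedhere
\]
\end{proof}

\subsection{Lee--Yang case}
In this subsection the assumptions of Proposition~\ref{prop:A} are in force. Note that $\sum_{j\ge0}t_j=\Phi'(0)=1$, so $A\ge1$.

\begin{proposition}\label{prop:sharp}
If $R_k=o(k)$, then
\begin{equation}\label{sharpupper}
\mu_k(R_k)\le e^{o(k)}\Bigl(\frac{2Ak}{\beta e}\Bigr)^{k/2}.
\end{equation}
If $A=1$, then $\mu_k(R)=e^{o(k)}\bigl(2k/(\beta e)\bigr)^{k/2}$ along even $k$, for every fixed $R\ge1$.
\end{proposition}

We first compare single entries. By invariance, $\E e^{s\xi}=\Phi(s^2/2)$ if $\beta=1$, and $\E e^{s\xi+s'\bar\xi}=\Phi(ss')$ if $\beta=2$. The Gaussian entry $G_{12}$ corresponds to $\Phi(u)=e^u$, and in general $\Phi(u)\preceq e^{Au}$. Let $L$ bound the modulus of the bounded part of $\eta$. Then
\begin{equation}\label{entries}
|\E\,\xi^p\bar\xi^q|\le A^{(p+q)/2}\,\E\,G_{12}^p\bar G_{12}^q,\qquad |\E\eta^p|\le\E(L+G_{11})^p .
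\end{equation}
Moreover, $\xi$ and $G_{12}$ have the same moments of order at most two.

The next lemma compares cumulants of quadratic forms. Its positivity step is the classical alternating sign property of hard-core gases, see \cite{SS}. The gas of disjoint cycles used here also appears in the work of F.~Koehler and P.~K.~Leung \cite{KL} on $\alpha$-determinants.

\begin{lemma}\label{lem:cycles}
Let $\xi_1,\dots,\xi_h$ be independent invariant variables, each satisfying \eqref{product} with its own function $\Phi_a$ and the same $A$. Let $J$ be an $h\times h$ matrix of indeterminates, symmetric if $\beta=1$. Then the formal series $Z(J)=\E\exp\bigl(\frac\beta2\sum_{a,b}J_{ab}\bar\xi_a\xi_b\bigr)$ satisfies
\[
\log Z(J)\preceq-\frac\beta2\log\det(1-AJ).
\]
The right side is $\log Z$ for invariant Gaussian variables with $\E|\xi_a|^2=A$.
\end{lemma}

\begin{proof}
Each coefficient of $\log Z$ is a polynomial in finitely many Taylor coefficients of the $\Phi_a$. We may therefore replace each $\Phi_a$ by a product $(1+t_0u/m)^m\prod_{1\le j\le m}(1+t_ju)$, define the moments formally through it, and let $m\to\infty$ at the end. Index the linear factors of all these products by a finite set $\mathcal I$, so that
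\[
\Phi_a(u)=\prod_{x:\,a(x)=a}(1+t_xu),\qquad\sum_{x:\,a(x)=a}|t_x|\le A .
\]
Take commuting symbols $\zeta_x,\bar\zeta_x$, with $\bar\zeta_x=\zeta_x$ if $\beta=1$. Define a linear functional that is multiplicative over distinct $x$ and sends $1$ to $1$, $\zeta_x\bar\zeta_x$ to $t_x$, and all other monomials in $\zeta_x,\bar\zeta_x$ to $0$. Exponential generating functions multiply, so the sums $\sum_{a(x)=a}\zeta_x$ have the moments of the $\xi_a$.

For $I\subset\mathcal I$ and a matrix $Y=(Y_{xy})$ put
\[
D_I(\theta,Y)=\sum_{I'\subset I}\ \sum_{\pi\in\operatorname{Sym}(I')}(-\theta)^{\cyc\pi}\prod_{x\in I'}Y_{x\pi(x)},
\]
where $\cyc\pi$ is the number of cycles. Then $D_{\mathcal I}(1,Y)=\det(1-Y)$. When we expand the exponential in $Z$, the surviving terms are the collections of disjoint cycles on $\mathcal I$. Hence
\[
Z(J)=D_{\mathcal I}(-\beta/2,Y),\qquad Y_{xy}=t_xJ_{a(x)a(y)} .
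\]
For $\beta=1$, note that cycles of length one and two have coefficient $1/2$, while a longer unoriented cycle has coefficient $1$ and two orientations.

Now treat $\theta$ and the $Y_{xy}$ as indeterminates. We claim that $\log(D_{I\setminus x}/D_I)$ has nonnegative coefficients for $x\in I$. Separating the cycle $\kappa$ through $x$, with weight $Y^\kappa$, gives
\[
\log\frac{D_{I\setminus x}}{D_I}=-\log\Bigl(1-\theta\sum_{\kappa\ni x}Y^\kappa\,\frac{D_{I\setminus\kappa}}{D_{I\setminus x}}\Bigr).
\]
By induction on $|I|$, each ratio on the right is a telescoping product of series with nonnegative coefficients. This proves the claim.

Telescoping again, $-\log D_{\mathcal I}=\sum_{r\ge1}\theta^rF_r(Y)$, where each $F_r$ has nonnegative coefficients. Put $Y^+_{xy}=|t_x|J_{a(x)a(y)}$. Since $\beta/2\le1$,
\[
\log Z\preceq\frac\beta2\sum_rF_r(Y^+)=\frac\beta2\sum_{p\ge1}\frac{\Tr(Y^+)^p}{p}\preceq\frac\beta2\sum_{p\ge1}\frac{A^p\Tr J^p}{p}.\qedhere
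\]
\end{proof}

Take $W$ and $G$ independent. For a set of vertices $S$, let $H^S_{ij}=W_{ij}$ if $i\in S$ or $j\in S$, and $H^S_{ij}=G_{ij}$ otherwise. Put $f_w(S)=\E\,w(H^S)$.

\begin{lemma}\label{lem:hybrid}
Let $S\subset[h]$, and let $\chi(w)\in\{0,1\}$ depend only on $d_1,\dots,d_h$. Then
\[
T(N)=\sum_{w\in[h+N]^k}\chi(w)f_w(S)
\]
is a polynomial in $N$. For every integer $N\ge1$ and complex $z$ with $|z|\le N$,
\[
|T(z)|\le(h+N)\,\E\bigl(\sqrt A\,\|G_{h+N}\|+L\bigr)^k .
\]
\end{lemma}

\begin{proof}
Write $H^S=\left(\begin{smallmatrix}P&B\\B^*&G'\end{smallmatrix}\right)$, where $P$ has order $h$. The three blocks are independent, and $G'$ is distributed as $G_N$. Group the walks by the times at which they are in $[h]$ and by their positions at those times. The function $\chi$ is constant on each group. The sum of $w(H^S)$ over a group is either $\Tr(G')^k$ or a product of factors $P_{ab}$ and $(B(G')^mB^*)_{ab}$ with $m\ge0$.

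Average over $G'$ by Wick's formula, using $\E G_{ij}G_{i'j'}=\delta_{ij'}\delta_{ji'}+(2-\beta)\delta_{ii'}\delta_{jj'}$. In each term the summation indices form closed chains and open chains. A closed chain gives a factor $N$, and an open chain gives an entry of $Q=BB^*$. The result is a polynomial in $N$ and the entries of $P$ and $Q$, with nonnegative coefficients that do not depend on $N$.

Make the same computation for $\widetilde H=\sqrt A\,G_{h+N}+L\Pi$, where $\Pi$ projects onto the first $h$ coordinates. The Wick coefficients can only increase, because $A\ge1$. By \eqref{entries}, the expectation of each monomial in the entries of $P$ is bounded in modulus by its counterpart for $\widetilde H$. The $N$ columns of $B$ are independent copies of a vector to which Lemma~\ref{lem:cycles} applies, so
\[
\E\exp\Bigl(\frac\beta2\sum_{a,b}J_{ab}Q_{ba}\Bigr)=e^{N\log Z(J)}\preceq\det(1-AJ)^{-\beta N/2}
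\]
as series in $N$ and $J$. Thus the expectation of each monomial in the entries of $Q$ is a polynomial in $N$, dominated coefficientwise by its counterpart for $\widetilde H$. Summing over the groups gives $T(N)\preceq\E\Tr\widetilde H^k$ as polynomials in $N$, and the bound follows.
\end{proof}

Fix $\delta\in(0,1/2)$. Given a walk of length $k$, call a vertex \emph{small} if $d_i\le1/\delta$, and \emph{large} otherwise. There are at most $\delta k$ large vertices. Call an edge \emph{bad} if its ends are small and it is either a loop with $m_e\ge1$ or a non-loop edge with $m_e\ge3$.

\begin{lemma}\label{lem:bad}
Let $\mathcal B$ be the set of walks in $[k]^k$ with at least $\delta k/2$ bad edges. For $k\ge\delta^{-4}$,
\[
\sum_{w\in\mathcal B}\max_S|f_w(S)|\le C_2^k\,k^{k/2-\delta k/4},
\]
where $C_2$ depends only on $A$ and $L$.
\end{lemma}

\begin{proof}
Put $\nu_e(m)=\E(L+\sqrt2\gamma)^m$ for loops and $\nu_e(m)=\E\gamma^m$ for other edges. By \eqref{entries}, $|f_w(S)|\le A^{k/2}\prod_e\nu_e(m_e)$.

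Fix the sequence $(d_i)$; there are at most $4^k$ choices. A walk is determined by its first vertex and by the ordered lists of exits from all vertices. So at most $k\prod_id_i!/\prod_{i,j}m_{i\to j}!$ walks have prescribed numbers $m_{i\to j}$ of directed steps. For $e=\{i,j\}$ put $y_e=\sqrt{d_id_j/k}$. Then $\prod_ey_e^{m_e}=k^{-k/2}\prod_id_i^{d_i}$. Summing over the directions, the number of walks with prescribed $(m_e)$ is at most
\[
k2^k\,\frac{\prod_id_i!}{\prod_em_e!}\le k2^kk^{k/2}\prod_e\frac{y_e^{m_e}}{m_e!}.
\]
Give each bad edge an extra factor $\sqrt k$, and then sum freely over the $m_e$. The walks of $\mathcal B$ with the given $(d_i)$ contribute at most
\[
k2^kA^{k/2}\,k^{k/2-\delta k/4}\prod_e\psi_e,
\]
where $\psi_e$ is the sum $\sum_m\nu_e(m)y_e^m/m!$ with its bad terms multiplied by $\sqrt k$.

For a non-loop edge with a large end, $\psi_e=e^{y_e^2/2}$. For a non-loop edge with small ends, $\sqrt k\,y_e^2\le1$, so
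\[
\psi_e\le1+y_e^2/2+\sqrt k\,y_e^4\le e^{2y_e^2}.
\]
The sum of $y_e^2$ over non-loop edges is at most $k/2$. For a loop at $i$ we have $y_e=d_i/\sqrt k$. If $i$ is large, $\psi_e=e^{Ly_e+y_e^2}\le e^{(L+1)d_i}$. If $i$ is small, then $y_e\le1$ and
\[
\psi_e=1+\sqrt k\,\bigl(e^{Ly_e+y_e^2}-1\bigr)\le1+e^{L+1}d_i .
\]
Since $\sum d_i=k$, we obtain $\prod_e\psi_e\le\exp\bigl((1+e^{L+1})k\bigr)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Put $\Delta_w(U)=\sum_{S\subset U}(-1)^{|U\setminus S|}f_w(S)$. This vanishes unless $w$ visits every vertex of $U$. By M\"obius inversion, $\E\,w(W)=\sum_U\Delta_w(U)$. Let $r(w)$ be the part of this sum over the sets $U$ with more than $\delta k$ small vertices. Write
\[
M_k(n)=M'(n)+M''(n),\qquad M''(n)=\sum_{w\in[n]^k}r(w).
\]

\emph{The term $M''$.} Let $\Lambda$ be the set of large vertices of $w$. Summing over $U\cap\Lambda$ first gives
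\[
r(w)=\sum_{U_0}\ \sum_{S\subset U_0}(-1)^{|U_0\setminus S|}f_w(S\cup\Lambda),
\]
where $U_0$ runs over the sets of more than $\delta k$ visited small vertices. In particular, $|r(w)|\le3^k\max_S|f_w(S)|$.

Suppose that some $i\in U_0$ is not an end of a bad edge. Adding $i$ to $S$ changes $H^{S\cup\Lambda}$ only on edges from $i$ to small vertices. Those used by $w$ are not loops and have $m_e\le2$. So $f_w(S\cup\Lambda)$ does not change, and the inner sum vanishes. Hence $r(w)\ne0$ requires at least $\delta k/2$ bad edges.

As in \eqref{newton}, $M''(n)=\sum_{v\le k}\binom nv\sum_wr(w)$, with the inner sum over walks with vertex set $[v]$. So $M''$ is a polynomial. By \eqref{binom} and Lemma~\ref{lem:bad}, for large $k$,
\begin{equation}\label{remainder}
|M''(z)|\le(12C_2)^k\,k^{k/2-\delta k/4}\qquad(|z|\le k).
\end{equation}

\emph{The term $M'$.} The remaining sets $U$ have at most $2\delta k$ elements. Since $\xi$ and $\bar\xi$ have the same law, the law of $(W,G)$ is invariant under permutations of the vertices. We may thus move $U$ to $[h]$, where $h=|U|$. This gives
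\[
M'(n)=\sum_{h\le2\delta k}\binom nh\sum_{S\subset[h]}(-1)^{h-|S|}\,T_{h,S}(n-h).
\]
Here $T_{h,S}$ is the polynomial of Lemma~\ref{lem:hybrid}, with $\chi$ the indicator that $[h]$ contains at most $\delta k$ small vertices. The identity holds for all integers $n\ge k$, hence as an identity of polynomials.

Let $|z|\le\delta k$, and apply Lemma~\ref{lem:hybrid} at the point $z-h$ with $N=\lceil3\delta k\rceil$. For large $k$ we get
\[
|M'(z)|\le(k+1)\,2^{5\delta k}\cdot6\delta k\,\max_{m\le6\delta k}\E\bigl(\sqrt A\,\|G_m\|+L\bigr)^k .
\]
For a unit vector $u$, the variable $u^*G_mu$ has the law $N(0,2/\beta)$. Also $\|\gamma\|_k\sim\sqrt{k/e}$. Using \eqref{net} with $\varepsilon=\delta$, together with \eqref{remainder}, we obtain
\[
\limsup_{k\to\infty}\frac{\mu_k(\delta k)^{1/k}}{\sqrt k}\le\frac{2^{5\delta}(3/\delta)^{12\delta}}{1-2\delta}\sqrt{\frac{2A}{\beta e}} .
\]
Letting $\delta\to0$ proves \eqref{sharpupper}.

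\emph{Lower bound.} Let $A=1$ and let $k$ be large and even. Put $n=\lfloor k^{2/3}\rfloor$ and $q=\binom n2$, so that $k=o(q)$. For $u=n^{-1/2}(1,\dots,1)$,
\[
u^*W_nu=\frac1n\sum_iW_{ii}+\frac2n\sum_{i<j}\re W_{ij}.
\]
The second sum is symmetric and independent of the first, so dropping the first does not increase the $k$th moment. In the $k$th moment of the second sum all terms are nonnegative. Keep those in which $k/2$ distinct entries appear twice each. Then
\[
M_k(n)\ge\E(u^*W_nu)^k\ge\Bigl(\frac{4(q-k)}{\beta n^2}\Bigr)^{k/2}(k-1)!!=e^{o(k)}\Bigl(\frac{2k}{\beta e}\Bigr)^{k/2}.
\]
By \eqref{circles}, $M_k(n)\le\mu_k(k^{2/3})\le\mu_k(1)^{1/5}\mu_k(k^{5/6})^{4/5}$. Applying \eqref{sharpupper} with $R_k=k^{5/6}$ gives the required lower bound for $\mu_k(1)$, and hence for $\mu_k(R)$.
\end{proof}

\section{Convergent expansion for Wigner matrices}\label{sec:conv}

The following lemma turns bounds on $\mu_k$ into statements about the series.

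\begin{lemma}\label{lem:series}
Let $B_k>0$, with $B_{k-1}=B_k$ for even $k$. Let $g=\sum a_kx^k$ be entire, with $\tau=\limsup|a_k|^{1/k}B_k<\infty$.
\begin{enumerate}
\item[(a)] If $\mu_k(R)\le e^{o(k)}B_k^k$ for every fixed $R$, then \eqref{main} holds for all $n>\tau^2$.
\item[(b)] If $g$ is even and $\mu_k(R)=e^{o(k)}B_k^k$ along even $k$ for every fixed $R\ge1$, then
$\limsup_\ell|\alpha_\ell(g_\lambda)|^{1/\ell}=|\lambda|\tau$ for almost every real $\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $n>\tau^2$. We have $\E\Tr|W_n|^k\le e^{o(k)}B_k^k$. For even $k$ this is the assumption, and for odd $k$ it follows by H\"older's inequality. So $\sum_k|a_k|n^{-k/2}\,\E\Tr|W_n|^k<\infty$, and Fubini's theorem gives
\[
\frac1n\,\E\Tr g\bigl(W_n/\sqrt n\bigr)=\sum_k\sum_ja_kc_{k,j}\,n^{j-1-k/2}.
\]
By \eqref{cauchy}, $\sum_j|c_{k,j}|n^j\le(k+1)\mu_k(n)$. The double series therefore converges absolutely, and we may group its terms as in \eqref{alpha}.

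(b) Write $\alpha_\ell(g_\lambda)=\lambda^\ell h_\ell(\lambda)$, where
\[
h_\ell(\lambda)=\sum_{j\ge1}a_{\ell+2j-2}\,c_{\ell+2j-2,\,j}\,\lambda^{2j-2}.
\]
For any $\tau'>\tau$ and $R\ge1$, \eqref{cauchy} gives $|a_kc_{k,j}|\le C(\tau',R)\,\tau'^kR^{-j}$. Taking $R$ large, we see that the $h_\ell$ are entire and that $|h_\ell|=O(\tau'^\ell)$ uniformly on each compact set. So the subharmonic functions $u_\ell=\ell^{-1}\log|h_\ell|$ are locally uniformly bounded above, and $u=\limsup u_\ell\le\log\tau$ on $\mathbb C$. This settles the case $\tau=0$.

Let $\tau>0$. By the Brelot--Cartan theorem, the upper regularization $u^*$ is subharmonic on $\mathbb C$. It is bounded above, so it equals a constant $\log\tau_0$ with $0\le\tau_0\le\tau$. Suppose that $\tau_0<\tau_1<\tau$. By Hartogs' lemma there is $C_3$ such that $|h_\ell|\le C_3\tau_1^\ell$ on the circle $|\lambda|=1/\tau_1$ for all $\ell$. Cauchy's inequality then gives $|a_kc_{k,j}|\le C_3\tau_1^k$ for all $k,j$. Hence $|a_k|\mu_k(1)\le C_3(k+1)\tau_1^k$, which implies $\tau\le\tau_1$, a contradiction. So $u^*=\log\tau$. Therefore $u=\log\tau$ outside a polar set, and in particular almost everywhere on $\mathbb R$.
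\end{proof}

\subsection{General case}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(i) By Proposition~\ref{prop:crude}, Lemma~\ref{lem:series}(a) applies with $B_k=C_1b_k$.

(ii) For even $k$ take $B_k=\mu_k(1)^{1/k}$. For large $k$ this lies between $c_1b_k$ and $C_1b_k$. By \eqref{circles}, for fixed $R\ge1$ and large even $k$,
\[
1\le\frac{\mu_k(R)}{\mu_k(1)}\le\Bigl(\frac{\mu_k(k)}{\mu_k(1)}\Bigr)^{\log R/\log k}\le\Bigl(\frac{C_1}{c_1}\Bigr)^{k\log R/\log k}=e^{o(k)}.
\]
Lemma~\ref{lem:series}(b) gives $\limsup_\ell|\alpha_\ell(g_\lambda)|^{1/\ell}\ge c_1|\lambda|\tau_g=c_1\tau_{g_\lambda}$ for almost every real $\lambda$.

(iii) By Proposition~\ref{prop:crude} and \eqref{cauchy}, there are even $k_i\to\infty$ and indices $j_i$ such that $z_i=|a_{k_i}c_{k_i,j_i}|$ satisfies $z_i^{1/k_i}\to\infty$. Put $\ell_i=k_i+2-2j_i\le k_i$. Lemma~\ref{lem:coef} forces $\ell_i\to\infty$.

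Let $\tilde g=\sum\epsilon_ka_kx^k$ with independent random signs. Conditioning on all signs except $\epsilon_{k_i}$ shows that $|\alpha_{\ell_i}(\tilde g)|\ge z_i$ with probability at least $1/2$. So for some choice of signs this inequality holds for infinitely many $i$. Along these $i$, for every fixed $n$,
\[
|\alpha_{\ell_i}(\tilde g)|\,n^{-\ell_i/2}\ge z_in^{-k_i/2}\to\infty.\qedhere
\]
\end{proof}

\subsection{Sub-Gaussian case}

\begin{proof}[Proof of Theorem~\ref{thm:subg}]
If $K<\infty$, then $b_k\le2K\sqrt{k+1}$. By \eqref{type}, $\tau_g^2\le8eK^2\sigma_g$, and Theorem~\ref{thm:general}(i) applies.

If $K=\infty$, then $b_k/\sqrt k\to\infty$ along some sequence of even $k$. Put $a_k=(b_k\sqrt k)^{-k/2}$ on this sequence and $a_k=0$ elsewhere. For every choice of signs, $g=\sum\pm a_kx^k$ has $\sigma_g=0$ and $\tau_g=\infty$. Now use Theorem~\ref{thm:general}(iii).
\end{proof}

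\subsection{Lee--Yang case}

\begin{proof}[Proof of Proposition~\ref{prop:A} and Theorem~\ref{thm:LY}]
Take $B_{k-1}=B_k=\sqrt{2Ak/(\beta e)}$ for even $k$. By \eqref{type}, the number $\tau$ in Lemma~\ref{lem:series} satisfies $\tau^2=4A\sigma_g/\beta$. Proposition~\ref{prop:sharp} verifies the hypothesis of part (a). For a Lee--Yang variable $A=1$, and it also verifies the hypothesis of part (b). Finally, $\sigma_{g_\lambda}=\lambda^2\sigma_g$.
\end{proof}

\appendix

\section{Some standard facts}

\emph{Nets and symmetrization} (see \cite{V}). Let $H$ be a random self-adjoint $m\times m$ matrix over $\mathbb F$ and let $0<\varepsilon<1/2$. The unit sphere of $\mathbb F^m$ has an $\varepsilon$-net with at most $(3/\varepsilon)^{\beta m}$ points, whence
\begin{equation}\label{net}
\E\|H\|^k\le(1-2\varepsilon)^{-k}(3/\varepsilon)^{\beta m}\sup_{|u|=1}\E|u^*Hu|^k .
\end{equation}
For independent centered real variables $Z_i$ and independent random signs $\epsilon_i$,
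\begin{equation}\label{symm}
\frac12\Bigl\|\sum\epsilon_iZ_i\Bigr\|_k\le\Bigl\|\sum Z_i\Bigr\|_k\le2\Bigl\|\sum\epsilon_iZ_i\Bigr\|_k .
\end{equation}

\emph{Entire functions} (see \cite{Le}). Hadamard's three circles theorem gives
\begin{equation}\label{circles}
\mu_k(R^\theta)\le\mu_k(1)^{1-\theta}\mu_k(R)^\theta\qquad(R\ge1,\ 0\le\theta\le1).
\end{equation}
The type is expressed through the Taylor coefficients by
\begin{equation}\label{type}
\limsup_{k\to\infty}\sqrt k\,|a_k|^{1/k}=\sqrt{2e\sigma_g}.
\end{equation}

\emph{The product \eqref{product}.} If $\xi$ is invariant and bounded, then $\Phi$ has order at most $1/2$, and Hadamard's factorization gives \eqref{product} with $t_0=0$. For Lee--Yang variables the factorization is due to C.~M.~Newman \cite{Ne}; we recall the reason. Here $\Phi$ has order at most one, $\Phi(0)=\Phi'(0)=1$, and the zeros $-1/t_j$ are negative. So $\Phi(u)=e^u\prod_{j\ge1}(1+t_ju)e^{-t_ju}$. Since $\Phi(u)\ge1$ for $u>0$,
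\[
\sum_{j\ge1}\bigl(t_j-u^{-1}\log(1+t_ju)\bigr)\le1 .
\]
Letting $u\to\infty$ gives $t_0:=1-\sum_{j\ge1}t_j\ge0$. Thus \eqref{product} holds with $A=1$.

\emph{Subharmonic functions} (see \cite[Section 3.4]{R}). Let $u_\ell$ be subharmonic on $\mathbb C$ and locally uniformly bounded above; the constant $-\infty$ is allowed. Put $u=\limsup u_\ell$. The Brelot--Cartan theorem states that the upper semicontinuous regularization $u^*$ is subharmonic and equals $u$ outside a Borel polar set. Such a set meets $\mathbb R$ in a set of Lebesgue measure zero. Hartogs' lemma states that if $u\le a$ everywhere, then $\limsup_\ell\max_Eu_\ell\le a$ for every compact set $E$.

\end{document}
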